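\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,natbib}
\numberwithin{equation}{section}
\newcommand{\proofend}{\hfill$\square$}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{K-optimal designs for shifted Ornstein-Uhlenbeck processes:
uniqueness and a sharp threshold for collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A K-optimal design minimizes the condition number of the Fisher information
matrix. For a linear trend observed in Ornstein-Uhlenbeck noise on the
half-line, existence was known within the class of equidistant designs, and
uniqueness for two observations. We treat arbitrary designs. For every $n$ and
every value of the covariance parameter $\beta$ there is exactly one K-optimal
design with at most $n$ points. It has two points if
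$\beta\le\beta_c\approx2.284$, and $n$ points with strictly increasing gaps if
$\beta>\beta_c$. The best equidistant design is also unique for every $n$, but
for $n\ge3$ it is never optimal, and we determine its loss for large $\beta$.
The same designs, rescaled, form the margins of all K-optimal regular grids for
Ornstein-Uhlenbeck sheets.
\end{abstract}

\section{Introduction}

When a trend is fitted to a process observed in time or space, the choice of the
observation points affects both the precision and the numerical stability of
the estimates. The classical design criteria address precision. For correlated
errors their study goes back to \citet{sy}. Exact D-optimal designs under
Ornstein-Uhlenbeck (OU) errors were considered by \citet{ks} and \citet{dkp},
and asymptotically efficient constructions were given by \citet{dpz} and
\citet{dkz}.

Stability is addressed by the K-criterion of \citet{yz}, the condition number of
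the Fisher information matrix (FIM). For uncorrelated errors both algorithms and
explicit solutions are available \citep{rz,myz,jcz,yzdz}. Much of that theory
uses the linearity of the FIM in the design measure, which is lost under
correlation.

The correlated case was taken up by \citet{baran}, for a linear trend with OU
errors and designs starting at the origin. He proved that for each $n$ the
condition number attains a minimum among equidistant $n$-point designs (his
Theorem 2.2), and that the minimizer is unique for $n=2$ (his Theorem 2.3).
Unequal spacings appear in an example with three points and fixed endpoints,
where the optimum collapses for some parameter values. For OU sheets the
existence of K-optimal grids is illustrated numerically. We are not aware of
later progress on these questions.

Here we remove both the equal spacing and the restriction to two points. The
main result, Theorem \ref{main}, gives existence and uniqueness among all
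designs of bounded size, describes the shape of the optimum, and identifies the
exact parameter value above which more than two observations are useful.
Uniqueness is obtained by showing that all relevant critical points are
nondegenerate minima and then counting them by continuation. A strategy of this
kind was used by \citet{bcsw} for splines with free knots, and \citet{ess}
obtained related uniqueness results for variance-optimal designs in
one-parameter models. The condition number brings an additional difficulty: the
tridiagonal part of its Hessian is indefinite, and has to be compensated by a
term of rank one. All proofs are collected in the Appendix.

\section{Ornstein-Uhlenbeck processes with linear trend}

Let
\begin{equation}\label{model}
Y(s)=\alpha_0+\alpha_1s+X(s),\qquad s\ge0,
\end{equation}
where $X$ is a centered Gaussian process with
$\mathsf E\,X(s)X(s')=\exp(-\beta|s-s'|)$ and $\beta>0$ is known. A design is a
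set $\xi=\{s_1<\dots<s_n\}\subset[0,\infty)$ with $n\ge2$, and its gaps are
$d_i:=s_{i+1}-s_i$. With $p_i:=\exp(-\beta d_i)$ and
$\boldsymbol f(s):=(1,s)^\top$, the FIM on $(\alpha_0,\alpha_1)$ is
\begin{equation}\label{fim}
\boldsymbol f(s_1)\boldsymbol f(s_1)^\top+\sum_{i=1}^{n-1}
\frac{\big(\boldsymbol f(s_{i+1})-p_i\boldsymbol f(s_i)\big)
\big(\boldsymbol f(s_{i+1})-p_i\boldsymbol f(s_i)\big)^\top}{1-p_i^2},
\end{equation}
see \citet[formula (2.4)]{baran}. We denote by $\K(\xi)$ the ratio of its
largest to its smallest eigenvalue. The variance of $X$ has no effect on $\K$.
The restriction to a half-line is essential, since on the whole line every
symmetric design has $\K=1$ after a suitable dilation.

\subsection{Optimality among equidistant designs}

For $n\ge2$ and $h>0$ put $N:=n-1$, $w:=N\tanh h$ and
\begin{equation}\label{rho}
\rho(h):=\frac{1+w+\frac13(1-N^{-2})w^2}{w(1+w)},\qquad
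p(h):=-\frac{h\rho'(h)}{\rho(h)}.
\end{equation}
Our first result extends Theorem 2.3 of \citet{baran} to every $n$.

\begin{thm}\label{equi}
For model \eqref{model} and every $n\ge2$, the condition number of the design
$\{0,d,\dots,(n-1)d\}$ has exactly one critical point in $d>0$, which is its
global minimum. It is $d=2h/\beta$, where $h$ solves
\begin{equation}\label{equieq}
N^2h^2\Big(\rho(h)+\frac{2+p(h)}{2-p(h)}\Big)=\beta^2 .
\end{equation}
The left-hand side of \eqref{equieq} increases strictly from $0$ to $\infty$.
\end{thm}

\subsection{Optimality among all designs}

For $h>0$ define
\begin{equation}\label{phi}
\begin{gathered}
t:=\tanh h,\qquad \eta:=\coth h-\frac h{\sinh^2h},\qquad
\theta:=\frac{h+h\coth h-1}{\eta},\\
\varphi(h):=\theta-\frac t\theta-2-\frac{(1+t)(1-t\eta)}{t(1+\eta)} .
\end{gathered}
\end{equation}
By Lemma \ref{threshold} below, $\varphi$ has a single zero
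$h_c\approx1.4439$. The critical value of the covariance parameter is
\begin{equation}\label{betac}
\beta_c:=h_c\Big(\coth h_c+\frac{\sinh2h_c+h_c}{\sinh2h_c-h_c}\Big)^{1/2}
\approx2.284 .
\end{equation}
Let $\Xi_n$ be the set of all designs with at most $n$ points.

\begin{thm}\label{main}
For model \eqref{model}, every $\beta>0$ and every $n\ge2$, the function $\K$
has a unique minimizer $\xi_n^*(\beta)$ on $\Xi_n$. Its first point is the
origin.
\begin{itemize}
\item[(i)] If $\beta\le\beta_c$, then $\xi_n^*(\beta)$ is the two-point design of
Theorem \ref{equi}. Thus this design is strictly better than every other finite
design.
\item[(ii)] If $\beta>\beta_c$, then $\xi^*_n(\beta)$ has exactly $n$ points,
\[
d_1<d_2<\dots<d_{n-1}\qquad\text{and}\qquad d_{n-1}>2h_c/\beta .
\]
Moreover, $d_{n-2}=O(1/n)$ as $n\to\infty$ with $\beta$ fixed.
\end{itemize}
\end{thm}

The FIM is continuous when points merge. Hence, for each $n\ge3$, a K-optimal
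design among those with exactly $n$ points exists if and only if
$\beta>\beta_c$, and it is never equidistant. The proof also characterizes it:
after rescaling time, it is the only solution of the recurrence \eqref{stat}
with $\lambda=\beta^2$ and $x_N<A$. For large $n$ it consists of a fine
partition of an interval at the origin and one isolated point.

\subsection{Comparison with equidistant designs}

Let $\K_n(\beta)$ be the minimum in Theorem \ref{main}, let
$\K^{eq}_n(\beta)$ be the minimum in Theorem \ref{equi}, and put
$\K_\infty(\beta):=\inf_n\K_n(\beta)$.

\begin{thm}\label{compare}
For every $n\ge2$,
\[
\lim_{\beta\to\infty}\K_n(\beta)=\frac{\sqrt n+1}{\sqrt n-1},\qquad
\lim_{\beta\to\infty}\K^{eq}_n(\beta)=
\frac{\sqrt{4n-2}+\sqrt{3n-3}}{\sqrt{4n-2}-\sqrt{3n-3}} .
\]
Further, $\K_\infty(\beta)-1\sim3\,(2/\beta)^{1/3}$ as $\beta\to\infty$.
\end{thm}

Both limits equal $3+2\sqrt2$ for $n=2$. As $n$ grows, the first decreases to
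$1$, whereas the second increases to $7+4\sqrt3\approx13.93$. For $n=10$ they
are about $1.92$ and $11.73$.

\section{Ornstein-Uhlenbeck sheets with linear trend}

Now let
\begin{equation}\label{sheet}
Y(s,u)=\alpha_0+\alpha_1s+\alpha_2u+X(s,u),\qquad s,u\ge0,
\end{equation}
where $X$ is a centered Gaussian field with covariance
$\exp(-\beta|s-s'|-\gamma|u-u'|)$ and $\beta,\gamma>0$ are known. We observe $Y$
on a regular grid $\xi^{(1)}\times\xi^{(2)}$, whose margins need not be
equidistant.

\begin{thm}\label{grid}
For model \eqref{sheet} and all $n,m\ge2$, the condition number of the FIM on
$(\alpha_0,\alpha_1,\alpha_2)$ attains its minimum over $\xi^{(1)}\in\Xi_n$,
$\xi^{(2)}\in\Xi_m$, and this minimum is less than $5+2\sqrt6$. Every minimizer
has the form
\[
\xi^{(1)}=\frac{\beta'}\beta\,\xi_n^*(\beta'),\qquad
\xi^{(2)}=\frac{\gamma'}\gamma\,\xi_m^*(\gamma')
\]
with some $\beta',\gamma'>0$. Whatever the values of $\gamma$ and $m$, the margin
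$\xi^{(1)}$ has two points if $\beta\le0.48$ and $n$ points if $\beta\ge4.9$.
The symmetric statement holds for $\xi^{(2)}$.
\end{thm}

Thus the search for an optimal grid involves only two variables, and an optimal
margin with more than two points is never equidistant.

\section{Conclusions}

For a linear trend with OU errors on the half-line, the K-optimal design of any
given maximal size exists and is unique. Up to $\beta_c$ no design improves on
the best pair of points. Beyond $\beta_c$ each additional point strictly lowers
the optimal condition number, and equal spacing can be far from optimal. For
sheets we have proved existence and identified the margins. Uniqueness of the
optimal grid and the exact boundary of its collapse in the $(\beta,\gamma)$
plane are not settled here.

\appendix
\section{Appendix}

\subsection{Structure of the information matrix}

Throughout the Appendix time is multiplied by $\beta$, and the rescaled points
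are again denoted by $s_j$. Let $L_1,L_2,L_3$ be the $(1,1)$, $(1,2)$ and
$(2,2)$ entries of \eqref{fim} for the rescaled design and covariance parameter
$1$. The original FIM has entries $L_1,\ L_2/\beta,\ L_3/\beta^2$. Put
\[
\mu:=L_2/L_1,\qquad M:=L_3/L_1,\qquad v:=M-\mu^2 .
\]
Dividing the trace by the square root of the determinant gives
\begin{equation}\label{F}
\sqrt\K+\frac1{\sqrt\K}=\frac{F_{\beta^2}}\beta,\qquad\text{where}\qquad
F_\lambda:=\frac{\lambda+\mu^2+v}{\sqrt v}.
\end{equation}
So we have to minimize $F_\lambda$ with $\lambda=\beta^2$.

In addition to \eqref{phi}, let $\varepsilon:=1-t^2$, $\psi:=h-\eta$ and
$U_0:=h/t+\psi$. Since $\eta=(t-h\varepsilon)/t^2$, we have
\begin{equation}\label{ids}
\begin{gathered}
t^2\psi=h-t,\qquad \varepsilon\psi=t-\eta,\qquad \varepsilon h/t=1-t\eta,
\qquad\eta'=2\varepsilon\psi/t,\\
\varepsilon U_0=(1+t)(1-\eta),\qquad tU_0=h+h/t-1,\qquad
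h/t-\psi=(1+\eta)/(1+t).
\end{gathered}
\end{equation}
The series of $h=\operatorname{artanh}t$ gives
$\eta'/2=\frac13-\sum_{k\ge1}\big(\frac1{2k+1}-\frac1{2k+3}\big)t^{2k}$. Hence
$\eta$ is concave and increases from $0$ to $1$. In particular,
$h\eta'\le\eta\le2h/3$ and $h/\eta$ is nondecreasing. We also use
\begin{equation}\label{over}
0<h/t-h=\frac{2h}{\e^{2h}-1}\le\frac1{1+h}.
\end{equation}

Write $N:=n-1$ and $T:=s_n$. Let $m_i$ and $h_i$ be the midpoint and the
half-length of $[s_i,s_{i+1}]$, $1\le i\le N$. A subscript $i$ on a function of
$h$ means evaluation at $h_i$. For $f(s)=f_0+f_1s+f_2s^2$ set
$\Phi[f]:=f_0L_1+f_1L_2+f_2L_3$. With $Z_i:=m_i+h_i/t_i$,
\begin{align}
\Phi[f]&=f(s_1)+\sum_{i=1}^N t_if(Z_i)\label{R1}\\
&=\frac{f(s_1)+f(s_n)}2+\sum_{i=1}^N\Big(t_if(m_i)+f_2\frac{h_i^2}{t_i}\Big)
\label{R2}\\
&=f(s_n)+\sum_{i=1}^N t_if(m_i-h_i/t_i).\label{R3}
\end{align}
Here \eqref{R1} restates \eqref{fim}, and the other two forms follow from
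$2h_if'(m_i)=f(s_{i+1})-f(s_i)$. These expressions are analytic at $h_i=0$,
where they give the value for the design with the repeated point deleted.

By \eqref{R2}, a translation of the design shifts $\mu$ and preserves $v$. Hence
every minimizer has $s_1=0$, which we assume from now on. Then $\mu$ is a
weighted mean of $T/2$ and the $m_i$, so $0<\mu\le m_N$. Since
$m_i\ge t_i+2\sum_{k<i}t_k$,
\begin{equation}\label{compact}
L_2\ge T/2+(L_1-1)^2,\qquad\text{whence}\qquad L_1\le\mu+2,\quad
T\le2\mu(\mu+2).
\end{equation}
For $\lambda>0$, on a sublevel set of $F_\lambda$ the quantities $v$, $1/v$ and
$\mu$ are bounded. By \eqref{compact}, this set is compact in
$(h_1,\dots,h_N)\in[0,\infty)^N\setminus\{0\}$. Thus $F_\lambda$ attains its
minimum on $\Xi_n$.

Finally, put
\[
x_i:=s_i+\eta_i=m_i-\psi_i,\qquad y_i:=s_{i+1}-\eta_i=m_i+\psi_i,\qquad
x_n:=T+1,\qquad t_n:=1,
\]
and $\partial_j:=\partial/\partial s_j$. By \eqref{ids}, twice the derivative of
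the $i$th summand of \eqref{R2} is $f(s_{i+1})+f_2-t_i^2f(y_i)$ with respect to
$s_{i+1}$, and $t_i^2f(x_i)-f(s_i)-f_2$ with respect to $s_i$. Therefore
\begin{equation}\label{grad}
2\partial_j\Phi[f]=t_j^2f(x_j)-t_{j-1}^2f(y_{j-1}),\qquad 2\le j\le n .
\end{equation}

\subsection{Proof of Theorem \ref{equi}}

If all $h_i$ equal $h$, then \eqref{R2} gives $\mu=Nh$ and $v=\mu^2\rho$. Let a
dot denote $h\,\mathrm d/\mathrm dh$, so that $p=-\dot\rho/\rho$, and put
$k:=\dot w/w=2h/\sinh2h\in(0,1)$. Let $J$ take the values $0,1,2$ with
probabilities proportional to the three terms in the numerator of $\rho$. Then
\[
p=kp_0,\qquad p_0:=1+\frac w{1+w}-\mathsf EJ,\qquad
w\frac{\mathrm dp_0}{\mathrm dw}=\frac w{(1+w)^2}-\mathsf{Var}\,J\ge-1 .
\]
As $w/(1+w)\le\mathsf EJ\le2$, we have $|p|\le|p_0|\le1$. Further,
$0\le-\dot k\le1-k^2$. Indeed, with $x=2h$ this says
$0\le x^2\cosh x-x\sinh x\le\sinh^2x-x^2$, and the coefficients of
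$x^{2j}/(2j)!$, $j\ge2$, in the two series satisfy $4j(j-1)\le2^{2j-1}$.
Consequently $-\dot p\le(1-k^2)+k^2=1$.

The dot derivatives of $\log(\mu^2\rho)$ and of
$\log\big(\mu^2\frac{2+p}{2-p}\big)$ are therefore $2-p\ge1$ and
$2+4\dot p/(4-p^2)\ge2/3$. So the left-hand side of \eqref{equieq} increases
strictly from $0$ to $\infty$. The theorem follows from
\[
\dot F_\lambda=\frac{2-p}{2\mu\sqrt\rho}
\Big(\mu^2\Big(\rho+\frac{2+p}{2-p}\Big)-\lambda\Big).
\]
\proofend

For $n=2$ we have $\rho=\coth h$ and $p=k$. By \eqref{betac}, the half-gap of
the optimal two-point design is thus less than, equal to or greater than $h_c$
according as $\beta$ is less than, equal to or greater than $\beta_c$.

\subsection{Stationary designs}

Let $\xi$ have $n\ge2$ distinct points and let $\lambda$ be any real number. We
call $(\xi,\lambda)$ \emph{stationary} if $\lambda>v-\mu^2$ and $\xi$ is a
critical point of $F_\lambda$ in $(s_2,\dots,s_n)$. Whenever $\lambda>v-\mu^2$,
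define $c>\mu$, $r>0$ and a quadratic $q$ by
\begin{equation}\label{q}
\lambda=v-\mu^2+\frac{2\mu v}{c-\mu},\qquad r^2=(c-\mu)^2+v,\qquad
q(s)=(s-A)(s-B),
\end{equation}
where $A:=c-r$ and $B:=c+r$. Then
\[
\Phi[q]=0,\qquad A<\mu<B,\qquad v=(\mu-A)(B-\mu),\qquad M=2c\mu-AB .
\]
Keep $q$ fixed while the design varies, and regard $F=F_\lambda$ as a function
of $\mu$ and $P:=\Phi[q]/L_1=v+(\mu-c)^2-r^2$. At the given design,
\begin{equation}\label{FP}
P=0,\qquad F=\frac{2c\sqrt v}{c-\mu},\qquad F_\mu=0,\qquad
F_P=-\frac\mu{(c-\mu)\sqrt v}<0,\qquad F_{\mu\mu}=\frac{Fr^2}{v^2}.
\end{equation}
The last formula holds because $F\sqrt{r^2-(\mu-c)^2}$ is affine in $\mu$ along
$P=0$. By \eqref{grad}, stationarity is therefore equivalent to
\begin{equation}\label{stat}
t_{j-1}^2q(y_{j-1})=t_j^2q(x_j)=:E_j,\qquad 2\le j\le n .
\end{equation}
If $y_N\ge B$, then $q(x_n)>t_N^2q(y_N)$, contrary to \eqref{stat}. Hence
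$E_n<0$, and every stationary pair satisfies
\begin{equation}\label{order}
A<\mu\le m_N<y_N<Z_N<x_n<B .
\end{equation}

To express the Hessian, let
\[
b_j:=2\partial_j\Phi[s-\mu]=2L_1\partial_j\mu,\qquad
D_j:=2\partial_j\Phi[q'],
\]
where the polynomials are held fixed, and let
\[
g_i:=t_i\varepsilon_i\big(q(y_i)-\psi_iq'(y_i)\big)
=t_i\varepsilon_i\big(q(m_i)-\psi_i^2\big).
\]
Differentiating \eqref{grad} shows that the Hessian of $2\Phi[q]$ in
$(s_1,\dots,s_n)$ is tridiagonal with off-diagonal entries $g_i$. Translating
all points shows that its $j$th row sum is $D_j$ for $j\ge2$. At a stationary
pair $P$ and its gradient vanish. So, by \eqref{FP}, the Hessian of $F_\lambda$
is a positive multiple of
\begin{equation}\label{Q}
Q(z):=\Lambda\Big(\sum_{j=2}^nb_jz_j\Big)^2-\sum_{j=2}^nD_jz_j^2
+\sum_{i=1}^Ng_i(z_{i+1}-z_i)^2,\qquad \Lambda:=\frac{cr^2}{L_1\mu v},
\end{equation}
where $z_1=0$. By \eqref{order} and \eqref{ids},
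\begin{equation}\label{bn}
g_N<0,\qquad b_n=1+t_N+\varepsilon_N(m_N-\mu)\ge1+t_N .
\end{equation}
The formula for $b_n$ is valid for every design.

We call a stationary pair \emph{balanced} if $n\ge3$ and $x_N<A$. In that case
$q(y_{j-1})>q(x_j)>0$ for $2\le j\le N$, so \eqref{stat} gives
\begin{equation}\label{incr}
h_1<h_2<\dots<h_N .
\end{equation}

\begin{lem}\label{struct}
Let $\lambda>0$ and let $\xi$ minimize $F_\lambda$ among the designs with the
same number $n$ of points. Then $(\xi,\lambda)$ is stationary, and it is
balanced if $n\ge3$.
\end{lem}

\noindent\emph{Proof.} The reflection $s\mapsto T-s$ preserves $v$ and replaces
$\mu$ by $T-\mu$, so $\mu\le T/2$. By \eqref{R1} and \eqref{over}, $\mu$ and $v$
are the mean and variance of a distribution on $[0,x_n]$. Thus
$v\le\mu(x_n-\mu)\le(x_n-\mu)^2$, and \eqref{grad} gives
\[
2L_1\partial_nv=(x_n-\mu)^2-t_N^2(y_N-\mu)^2-\varepsilon_Nv
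>\varepsilon_N\big((x_n-\mu)^2-v\big)\ge0 .
\]
Also $\partial_n\mu>0$ by \eqref{bn}. Since $\partial_nF_\lambda=0$, the partial
derivative of $(\lambda+\mu^2+v)/\sqrt v$ in $v$ is negative. This means that
$\lambda>v-\mu^2$, so the pair is stationary.

Let $n\ge3$ and suppose that $x_N\ge A$. Then $E_N\le0$, so
$A\le y_{N-1}<x_N$. This gives $E_N<0$, and hence
$A<y_{N-1}<x_N<y_N<x_n<B$. The function
$\ell(s):=q'(s)/q(s)=\frac1{s-A}-\frac1{B-s}$ decreases on $(A,B)$, so
$D_n=|E_n|\big(\ell(y_N)-\ell(x_n)\big)>0$. Omitting the subscript $N-1$, we
also have
\[
\frac{D_N-g_{N-1}}{|E_N|}=\ell(y)-\ell(x_N)
+\frac\varepsilon t\big(1-\psi\ell(y)\big).
\]
Put $u:=y-A$. Then $\ell(y)<1/u$ and $\ell(y)-\ell(x_N)>\eta/(u(u+\eta))$. If
$u\ge\psi$, the right-hand side is clearly positive. If $u<\psi$, then
$u+\eta<h$, and it exceeds $(\eta/h-\eta'/2)/u>0$.

Choose $z\ne0$ with $z_j=0$ for $j<N$ and $b_Nz_N+b_nz_n=0$. Then
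\[
Q(z)=-(D_N-g_{N-1})z_N^2-D_nz_n^2+g_N(z_n-z_N)^2<0,
\]
which is impossible at a minimum. \proofend

\medskip
From now on $h,t,\varepsilon,\eta,\psi,U_0,m,Z$ without a subscript refer to the
last gap. For a stationary pair put $U:=Z-A>0$ and $V:=B-Z>0$. Since
$U_0=Z-x_N$, the condition $x_N<A$ means $U<U_0$. In \eqref{R1} only the term
$tq(Z)$ depends on $s_n$, and $\mathrm dZ/\mathrm dh=1+\eta$. As $q(Z)=-UV$ and
$q'(Z)=U-V$, the equation $j=n$ of \eqref{stat} is equivalent to
\begin{equation}\label{end}
\varepsilon UV=t(1+\eta)(U-V).
\end{equation}
In particular, $V<r<U$ and $c<Z$.

\begin{lem}\label{threshold}
We have $\varphi'>0$, and $\varphi$ has a single zero $h_c\in(1.44,1.445)$. For
a stationary two-point design, $A-x_1$ has the sign of $h-h_c$. For a balanced
pair, $h>h_c$.
\end{lem}

\noindent\emph{Proof.} The function $\theta=h/\eta+t(h/\eta-1)$ is nondecreasing
and at least $3/2$. Regard $\varphi$ as a function of $\theta,\eta,t$. Its
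partial derivatives in $\theta$ and $\eta$ are positive, and that in $t$ is
$-1/\theta+(t^{-2}+\eta)/(1+\eta)\ge1/3$. Hence $\varphi'>0$. Moreover,
$\varphi(1.44)\approx-0.0075$ and $\varphi(1.445)\approx0.0021$.

Let $H:=Z-s_N=U_0+\eta$. Eliminating $V$ by \eqref{end}, we get
\begin{equation}\label{Gamma}
\frac{q(s_N)+tq(Z)}V=\Gamma(h,U):=
(H-U)\Big(1+\frac HU+\frac{H\varepsilon}{t(1+\eta)}\Big)-tU .
\end{equation}
This function decreases strictly in $U>0$, and \eqref{ids} gives
$\Gamma(h,U_0)=-\eta\varphi(h)$. For $n=2$ the equation $\Phi[q]=0$ reads
$\Gamma(h,U)=0$, so $A-x_1=U_0-U$ has the sign of $\varphi(h)$.

For a balanced pair, apply \eqref{R3} to $\{s_1,\dots,s_N\}$ and add the last
term of \eqref{R1}:
\[
0=\Phi[q]=\sum_{i<N}t_iq(m_i-h_i/t_i)+q(s_N)+tq(Z).
\]
The sum is positive, as its nodes lie to the left of $A$. Hence
$\Gamma(h,U_0)<\Gamma(h,U)<0$, that is, $\varphi(h)>0$. \proofend

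\subsection{Nondegeneracy of balanced designs}

In this subsection the pair $(\xi,\lambda)$ is balanced. Thus $h>1.44$ and
$A>s_N+\eta$. Put $a:=\mu-A$ and $\zeta:=(Z-c)/r>0$, so that $U=r(1+\zeta)$ and
$V=r(1-\zeta)$. By \eqref{end} and $U<U_0$,
\[
\frac{2\zeta}{1-\zeta}=\frac{\varepsilon U}{t(1+\eta)}
<\frac{(1+t)(1-\eta)}{t(1+\eta)} .
\]
Let $\bar\zeta(h)$ be the resulting upper bound for $\zeta$. It decreases in
$h$, whereas $t$, $\eta$ and $t^2U_0$ increase. We need the following rounded
values.
\begin{equation}\label{table}
\begin{array}{c|cccc}
h&t&\eta&t^2U_0&\bar\zeta\\ \hline
1.44&0.89370&0.75601&1.8332&0.12832\\
1.8&0.94681&0.84824&2.5574&0.07784\\
2.4&0.98367&0.93627&3.7771&0.03212
\end{array}
\end{equation}
In particular, $t>0.89$, $\eta>3/4$ and $\zeta<0.13$.

\begin{lem}\label{moments}
Every balanced pair satisfies
\begin{gather}
M\le Z\mu,\qquad \mu\le\frac{AB}{A+V},\label{m1}\\
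AB\le r^2,\qquad L_1aB\le ZU,\label{m2}\\
L_3\le Z^2+\frac{Ar}2,\qquad a\ge\frac{A-s_N}2,\qquad
\mu\le\frac B3,\qquad \mu^2<5\lambda .\label{m3}
\end{gather}
\end{lem}

\noindent\emph{Proof.} The nodes in \eqref{R1} lie in $[0,Z]$, so $M\le Z\mu$.
Since $M=2c\mu-AB$ and $2c-Z=A+V$, we obtain \eqref{m1}.

Next we bound $\mathcal E:=\sum_{i<N}t_i(Z_i-A)_+$. By \eqref{over},
\[
Z_i-A<1-\eta-\frac{h_i}{1+h_i}-(s_N-s_{i+1}),\qquad i<N .
\]
The right-hand side can be positive only if $h_i<1/3$. Hence
$(Z_i-A)_+\le\big(1-\eta-\frac34(s_N-m_i)\big)_+$. We have $t_i\le h_i$, and the
midpoint rule underestimates the integral of a convex function, so
\[
\mathcal E\le\frac12\int_0^\infty\Big(1-\eta-\frac{3s}4\Big)_+\mathrm ds
=\frac{(1-\eta)^2}3\le\frac{(1-t)U_0}{12}\le\frac{(1-t)r}3 .
\]
The last step uses
\begin{equation}\label{half}
2r>U>Z-\mu\ge h/t>U_0/2 .
\end{equation}
Since $q(Z_i)\ge-2r(Z_i-A)_+$, the equation $\Phi[q]=0$ and \eqref{R1} give
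$AB\le tUV+2r\mathcal E\le r^2$. Similarly, $s(s-A)=q(s)+B(s-A)$ gives
\begin{equation}\label{sA}
L_1aB=\Phi[s(s-A)]\le tZU+Z\mathcal E\le ZU .
\end{equation}
This proves \eqref{m2}.

Let a tilde refer to the design $\{s_1,\dots,s_N\}$, so that
$\Phi[f]=\tilde\Phi[f]+tf(Z)$. By \eqref{incr} the ratios $t_i/h_i$ decrease.
Chebyshev's sum inequality shows that the mean of $m_1,\dots,m_{N-1}$ with
weights $t_i$ is at most their mean with weights $h_i$, which is $s_N/2$. Hence
$\tilde\mu\le s_N/2<A/2$ by \eqref{R2}. By Jensen's inequality,
\[
r^2\ge tUV=\tilde\Phi[q]\ge\tilde L_1(A-\tilde\mu)(B-\tilde\mu)
\ge2r\tilde L_2 .
\]
Together with \eqref{sA} this yields
$L_3\le ZU+A(tZ+\tilde L_2)\le Z^2+Ar/2$.

Further, $(s-A)(s-Z)=q(s)+V(s-A)$, so
\[
VL_1a=\tilde\Phi[(s-A)(s-Z)]\ge(A-\tilde\mu)\tilde L_1(Z-\tilde\mu)
=(A-\tilde\mu)L_1(Z-\mu).
\]
By \eqref{half} and $V<U_0$ we get $a\ge(A-\tilde\mu)/2$. Thus
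$a\ge(A-s_N)/2$, and also $a\ge A/4$, that is, $a\ge\mu/5$.

Finally, $AB\le r^2$ means $A\le(\sqrt2-1)r$, while $V>0.87r$. So $V>2A$, and
\eqref{m1} gives $\mu\le B/3$. Then $v=a(B-\mu)\ge2\mu^2/5$. As
$2(c-\mu)<B-\mu$, \eqref{q} implies $\lambda>v-\mu^2+4a\mu\ge\mu^2/5$.
\proofend

\begin{lem}\label{hessian}
At every balanced pair the form $Q$ is positive definite.
\end{lem}

\noindent\emph{Proof. Step 1: the interior points.} For $i<N$ we have $y_i<A$,
hence $g_i>0$. For $2\le j\le N$ put $\Delta_j:=t_j^2-t_{j-1}^2>0$ and
$\omega_j:=-2\partial_j\Phi[s-A]$. By \eqref{grad} and \eqref{stat},
\begin{equation}\label{omega}
\omega_j=\frac{E_j(x_j-y_{j-1})}{(B-x_j)(B-y_{j-1})},\qquad
\omega_j+2r\Delta_j=-2\partial_j\Phi[s-B]
=\frac{E_j(x_j-y_{j-1})}{(A-x_j)(A-y_{j-1})} .
\end{equation}
Since $0<y_{j-1}<x_j<A$, the ratio of these two positive numbers is less than
$A^2/B^2$. Equivalently, $0<\omega_j<A^2\Delta_j/(2c)$. Now
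\[
-b_j=\omega_j+a\Delta_j,\qquad -D_j=2(\omega_j+r\Delta_j),\qquad a<r,\qquad
A^2+2ca=M .
\]
Hence $b_j$ and $D_j$ are negative, and
\begin{equation}\label{ratio}
|b_j|\le\frac{M\Delta_j}{2c},\qquad
\frac{|b_j|}{|D_j|}\le\frac M{2(c^2+r^2)} .
\end{equation}
With $\Delta:=t^2-t_1^2$ we conclude that
\begin{equation}\label{S}
S:=\sum_{j=2}^N\frac{b_j^2}{|D_j|}\le\frac{M^2\Delta}{4c(c^2+r^2)} .
\end{equation}
Besides $\Delta<t^2$ we need a second bound for $\Delta$. Differentiating
\eqref{R2} gives
$\omega_j=\varepsilon_{j-1}(A-m_{j-1})-\varepsilon_j(A-m_j)-t_{j-1}-t_j$.
Therefore
\[
\frac{A^2\Delta}{2c}\ge\sum_{j=2}^N\omega_j
=A\Delta-2(L_1-1)+(t_1-\varepsilon_1h_1)+(t+\varepsilon m)
\ge A\Delta-2L_1+3,
\]
where we used $t_1\ge\varepsilon_1h_1$ and $m>1$. Thus
\begin{equation}\label{Delta}
\Delta\le\frac{2c\,(2L_1-3)}{AB}.
\end{equation}

\emph{Step 2: we show that}
\begin{equation}\label{key}
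S+1/\Lambda<0.89 .
\end{equation}
Put $C:=c/r$ and $\Pi:=AB/r^2=C^2-1\in(0,1]$, and note that $A+V=r(C-\zeta)$. By
\eqref{m1},
\begin{equation}\label{chi}
\chi:=\frac M{AB}\le\frac{C+\zeta}{C-\zeta}.
\end{equation}
The bound for $\mu$ in \eqref{m1} is less than $B/2$, so
$\mu(B-\mu)\le AB^2V/(A+V)^2$. Using \eqref{m2} and $UV\le r^2$ for $1/\Lambda$,
and $\Delta<t^2$ and $r<U_0$ for $S$, we find
\begin{equation}\label{two}
\frac1\Lambda\le\frac{(C^2-1)(C+\zeta)}{C(C-\zeta)^2},\qquad
S\le t^2U_0\,\frac{(C^2-1)^2}{4C(C^2+1)}\Big(\frac{C+\zeta}{C-\zeta}\Big)^2 .
\end{equation}
Both bounds increase in $\zeta$. For $\zeta\le0.13$ they also increase in
$C\in(1,\sqrt2]$, because their logarithmic derivatives are at least
$2\sqrt2-2.3-0.13$ and $4\sqrt2-2-0.53$. So we may put $C=\sqrt2$ and use
\eqref{table}.
\begin{itemize}
\item If $h\le1.8$, then $\zeta<0.13$ and $t^2U_0<2.56$. Hence $1/\Lambda<0.663$
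and $S<0.219$.
\item If $1.8\le h\le2.4$, then $\zeta<0.078$ and $t^2U_0<3.78$. Hence
$1/\Lambda<0.592$ and $S<0.279$.
\end{itemize}
There remains the case $h\ge2.4$, where $\zeta<0.033$ and $\chi<1.069$. From
\eqref{m3} and $C-1\le\Pi/2$ we get
\[
L_3/r^2\le(1+\zeta)^2+\big(\tfrac54+\zeta\big)\Pi\le1.068+1.283\,\Pi .
\]
Now \eqref{S}, \eqref{Delta} and the first bound in \eqref{two} give
\begin{gather*}
S\le\frac{\chi(2L_3-3M)}{2(c^2+r^2)}
\le\frac{\chi\big(2.136+(2.566-3\chi)\Pi\big)}{2(2+\Pi)},\\
\frac1\Lambda\le\frac{1+\zeta}{(1-\zeta)^2}\,\frac\Pi{1+\Pi}
\le1.105\,\frac{1+5\Pi}{4(2+\Pi)} .
\end{gather*}
For fixed $\chi$ the sum of the right-hand sides is linear-fractional in $\Pi$,
so it suffices to check the endpoints. At $\Pi=0$ it is less than $0.71$. At
$\Pi=1$ it equals $\chi(4.702-3\chi)/6+0.5525\le4.702^2/72+0.5525<0.86$. This
proves \eqref{key}.

\emph{Step 3: the last point.} Let $G:=-g_N>0$ and $\nu:=U-V=2(Z-c)$. Expanding
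$q$ about $Z$ gives $q(m)=-UV-\nu h/t+h^2/t^2$. By \eqref{end} and \eqref{ids},
\[
G=t\big((1+t)\nu-(1-\eta^2)\big),\qquad
D_n=2\big(1+t+\varepsilon(m-c)\big)=2t(1+\eta)+\varepsilon\nu .
\]
Thus $D_n+G=(1+t)\nu+t(1+\eta)^2$. Again by \eqref{end},
\[
\nu=\frac{\varepsilon U^2}{t(1+\eta)+\varepsilon U}
<\frac{\varepsilon U_0^2}{1+2t-\eta}\le\frac{\varepsilon U_0^2}{1+t}.
\]
Using $1-\eta=\varepsilon U_0/(1+t)$, \eqref{bn}, $t>0.89$ and $\eta>3/4$, we
obtain
\begin{gather*}
G\le t\varepsilon U_0\Big(U_0-\frac{1+\eta}{1+t}\Big)
\le\varepsilon U_0\Big(U_0-\frac78\Big),\\
4b_n-D_n-G\ge4-\varepsilon U_0\Big(U_0-\frac{t(3+\eta)}{1+t}\Big)
\ge4-\varepsilon U_0\Big(U_0-\frac74\Big).
\end{gather*}
The function $2h-U_0=\eta-2h/(\e^{2h}-1)$ increases and exceeds $0.58$ at
$h=1.44$. Hence $\varepsilon<4\e^{-2h}<2.24\,\e^{-U_0}$. The maximum of
$\e^{-u}u(u-\kappa)$ over $u>0$ is attained at
$u=1+\kappa/2+\sqrt{1+\kappa^2/4}$. It is less than $0.334$ for $\kappa=7/8$ and
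less than $0.19$ for $\kappa=7/4$. Therefore
\begin{equation}\label{last}
G<3/4,\qquad 4b_n-D_n-G>3.56 .
\end{equation}

\emph{Step 4: the last but one point.} We have $E_N=t^2(A-x_N)(B-x_N)$,
$B-x_N>2r$ and $x_N-y_{N-1}\ge\eta$. So \eqref{omega} and \eqref{m3} give
\[
\bar b:=2|b_N|\ge\frac ar(\omega_N+2r\Delta_N)
\ge\frac{2at^2\eta}{A-s_N}\ge t^2\eta>\frac12 .
\]
By \eqref{ratio} and \eqref{chi},
$\bar b/|D_N|\le\chi\Pi/(2+\Pi)\le1.13/(3\cdot0.87)<1/2$. Hence $G<|D_N|$ and
$G<\bar b\,(2-\bar b/|D_N|)$, which together imply
\begin{equation}\label{cross}
\frac{(\bar b-G)^2}{|D_N|-G}\le\frac{\bar b^2}{|D_N|}=\frac{4b_N^2}{|D_N|}.
\end{equation}

\emph{Step 5: conclusion.} In \eqref{Q} discard the terms containing $g_i$,
$i<N$, and apply $\Lambda x^2\ge4z_nx-4z_n^2/\Lambda$ to $x=\sum b_jz_j$. This
gives
\begin{align*}
Q(z)\ge{}&\sum_{j=2}^{N-1}\big(|D_j|z_j^2-4|b_j|z_jz_n\big)
+(|D_N|-G)z_N^2-2(\bar b-G)z_Nz_n\\
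&+(4b_n-D_n-G-4/\Lambda)z_n^2 .
\end{align*}
The right-hand side is positive if $z_n=0$ and $z\ne0$. If $z_n\ne0$, minimize
it over $z_2,\dots,z_N$. By \eqref{cross}, \eqref{key} and \eqref{last},
\[
Q(z)\ge\big(4b_n-D_n-G-4(S+1/\Lambda)\big)z_n^2>0 .
\]
\proofend

\subsection{Proof of Theorem \ref{main}}

The case $n=2$ follows from Theorem \ref{equi}. Fix $n\ge3$, let $\mathcal B$ be
the set of balanced pairs with $n$ points, and put $\pi(\xi,\lambda):=\lambda$.
We claim that
\begin{equation}\label{count}
\pi^{-1}(\lambda)\text{ is empty for }\lambda\le\beta_c^2
\text{ and has at most one element for }\lambda>\beta_c^2 .
\end{equation}
By Lemma \ref{hessian} and the implicit function theorem,
$\pi:\mathcal B\to\mathbb R$ is a local homeomorphism.

\emph{Limits of balanced pairs.} Take a sequence in $\mathcal B$ along which
$\lambda$ converges. By \eqref{m3} and \eqref{compact}, $T$ is bounded, and so
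is $c<T+1$. Also $h>h_c$, $\mu>A>3/4$ and $c>B/2\ge3\mu/2$. Hence a subsequence
converges to a configuration with $h_i\ge0$, $h\ge h_c$, $c>\mu$ and
$x_N\le A$, which satisfies \eqref{q} and \eqref{stat}. In the limit
$q(y_i)>0$ and $q(x_i)>0$ for $i<N$, because these points do not exceed
$s_N<A$.

If $x_N<A$, backward induction in \eqref{stat} shows that all $h_i$ are
positive, so the limit belongs to $\mathcal B$. If $x_N=A$, the same induction
gives $h_i=0$ for all $i<N$. The limit is then a stationary two-point design.
By Lemma \ref{threshold} it has $h=h_c$, and by the proof of Theorem \ref{equi}
it has $\lambda=\beta_c^2$. We call it the critical pair.

Thus $\pi$ is proper, and hence a finite covering, over each of the intervals
$(-\infty,\beta_c^2)$ and $(\beta_c^2,\infty)$. The size of the fibres is
constant on each of them. On the first it is zero, as $\lambda>0$ on
$\mathcal B$ by \eqref{m3}. Since $\pi$ is open, the fibre over $\beta_c^2$ is
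empty too. If the fibres over the second interval are nonempty, all their
elements must therefore tend to the critical pair as
$\lambda\downarrow\beta_c^2$. To prove \eqref{count} it remains to show that
$\pi$ is injective near this pair.

\emph{A neighbourhood of the critical pair.} We use $h$ and
$\tau:=\sqrt{A-x_N}$ as parameters. Then $U=U_0-\tau^2$, and $V$ is given by
\eqref{end}. This determines $q$ relative to the position of $s_N$. The
remaining equations of \eqref{stat} are
\[
t_{N-1}\sqrt{q(y_{N-1})}=t\tau\sqrt{B-x_N},\qquad
t_{j-1}\sqrt{q(y_{j-1})}=t_j\sqrt{q(x_j)},\quad j=N-1,\dots,2 .
\]
With $s_j$ fixed, $t_{j-1}\sqrt{q(y_{j-1})}$ is analytic in $h_{j-1}$, vanishes
at $0$ and has a positive derivative there. So these equations successively
determine small $h_{N-1},\dots,h_1$ uniquely, as analytic functions of
$(h,\tau)$ near $(h_c,0)$. They vanish for $\tau=0$ and are positive for
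$\tau>0$.

Translate the design and $q$ so that $s_1=0$. The inequality $c>\mu$ holds by
continuity, so the only condition left is $\Phi[q]=0$. For $\tau=0$,
\eqref{Gamma} gives $\Phi[q]=-V\eta\varphi(h)$, which has a simple zero at
$h_c$. Hence $\Phi[q]=0$ determines $h$ as an analytic function of $\tau$. The
balanced pairs near the critical pair thus form a single arc, parametrized
injectively by $\tau\in(0,\tau_0)$. Along it $\lambda$ is continuous and locally
injective, hence strictly monotone. This proves \eqref{count} for every
$n\ge3$.

\emph{Proof of (i).} A minimizer on $\Xi_n$ exists. By Lemma \ref{struct} and
\eqref{count} it has two points, and Theorem \ref{equi} identifies it.

\emph{Proof of (ii).} Any minimizer on $\Xi_n$ is stationary and satisfies
$x_1<A$. If it has at least three points, this is contained in Lemma
\ref{struct}. If it has two, then $h>h_c$ and Lemma \ref{threshold} applies.
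Suppose that it has fewer than $n$ points, and add a point $s>0$ close to the
origin. By \eqref{grad}, the derivative of $2\Phi[q]$ in $s$ at $s=0$ equals
$t_1^2q(x_1)>0$, where $t_1$ and $x_1$ belong to the original design. By
\eqref{FP} the new point lowers $F_\lambda$, a contradiction. So every minimizer
has $n$ points and is balanced, and by \eqref{count} there is only one.

The inequalities for the gaps follow from \eqref{incr} and Lemma
\ref{threshold}. Finally, $q$ is positive and decreasing on $[0,s_N]$, so
\eqref{stat} gives
\[
\frac{t_{N-1}^2}{t_1^2}=\prod_{j=2}^{N-1}\frac{q(y_{j-1})}{q(x_j)}
\le\frac{q(0)}{q(s_N)}\le\Big(\frac A{A-s_N}\Big)^2
\le\Big(\frac{4\mu}3\Big)^2 .
\]
Here $t_1\le T/(2N)$, and $\mu$ and $T$ are bounded uniformly in $n$ by
\eqref{m3} and \eqref{compact}. Hence $h_{N-1}=O(1/n)$. \proofend

\subsection{Proof of Theorem \ref{compare}}

Put $\sigma:=\sqrt v$. By \eqref{F},
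\begin{equation}\label{lower}
\sqrt\K-1/\sqrt\K\ge2\mu/\sigma,\qquad\text{with equality if }M=\beta^2 .
\end{equation}
Two-point designs have $\mu^2/v=t<1$. Choosing one with $M=\beta^2$ gives
$F_{\beta^2}/\beta<2\sqrt2$. Hence every optimal design satisfies
\begin{equation}\label{sigma}
\beta/(2\sqrt2)\le\sigma\le2\sqrt2\,\beta .
\end{equation}

Fix $n$ and let $\beta\to\infty$. As $\sigma\le T+1$ and the last gap is the
largest, $t\to1$. From $M\le Z\mu$ and $L_1\mu\ge tZ$ we get
$M/\mu^2\le L_1/t\le n/t$. Thus $\liminf\mu/\sigma\ge(n-1)^{-1/2}$, and
\eqref{lower} gives $\liminf\K_n\ge(\sqrt n+1)/(\sqrt n-1)$. Conversely, in the
original time scale take the points $j\beta^{-1/2}$, $0\le j\le n-2$, and
$\sqrt n$. The FIM tends to a matrix with eigenvalues $n\pm\sqrt n$. This proves
the first limit.

For the best equidistant design, \eqref{equieq} shows that $h\to\infty$. Then
$p\to0$, $M/\beta^2\to1$ and $\rho\to\rho_\infty:=(n+1)/(3n-3)$. By \eqref{F},
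$\K^{eq}_n\to(\sqrt{1+\rho_\infty}+1)/(\sqrt{1+\rho_\infty}-1)$, which is the
second limit.

For the last statement let $W:=(\beta/2)^{2/3}$. Take a sufficiently fine
partition of $[0,2W]$ and add the point $2W^2$. By \eqref{R2},
\[
L_1=W+O(1),\qquad L_2=3W^2+O(W),\qquad L_3=4W^4+O(W^3).
\]
Hence $\mu\sim3W$ and $\sigma-\beta=O(\sqrt W)$. By \eqref{F},
$(\K^{1/4}-\K^{-1/4})^2=\big(\mu^2+(\sigma-\beta)^2\big)/(\beta\sigma)$, so this
design has $\K-1\sim6W/\beta=3(2/\beta)^{1/3}$.

For the converse choose $n=n(\beta)\ge3$ with $\K_n\le\K_\infty+1/\beta$, and
consider the optimal design. Since $\K_n\to1$, we have $\sigma\sim\beta$ and
$\mu=o(\beta)$. Then $Z-s_N\ge M/\mu-\mu=v/\mu\to\infty$, so $t\to1$. By
\eqref{m2}, $Z^2\ge L_1aB\ge L_1v$. Applying \eqref{compact} to
$\{s_1,\dots,s_N\}$ gives $L_1\mu\ge tZ+(L_1-1-t)^2$. Therefore
\[
\mu\ge\frac{t\sigma}{\sqrt{L_1}}+L_1-4\ge3\Big(\frac{t\sigma}2\Big)^{2/3}-4 ,
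\]
and \eqref{lower} yields
$\K_n-1\ge2\mu/\sigma\ge(1-o(1))\,3(2/\beta)^{1/3}$. \proofend

\subsection{Proof of Theorem \ref{grid}}

Let $\mu_i>0$ and $v_i>0$ be the values of $\mu$ and $v$ for the margin
$\xi^{(i)}$, expressed in the original units. By Theorem 3.1 of \citet{baran},
the FIM of the grid is a positive multiple of
\[
(1,\mu_1,\mu_2)^\top(1,\mu_1,\mu_2)+\operatorname{diag}(0,v_1,v_2).
\]
The extreme eigenvalues $\kappa_-$ and $\kappa_+$ of this matrix are the unique
roots of
\[
\frac1\kappa+\frac{\mu_1^2}{\kappa-v_1}+\frac{\mu_2^2}{\kappa-v_2}=1
\]
in $(0,\min v_i)$ and in $(\max v_i,\infty)$. The left-hand side decreases in
$\kappa$ on both intervals. So an increase of $\mu_i$ lowers $\kappa_-$ and
raises $\kappa_+$, and $\K=\kappa_+/\kappa_-$ is strictly increasing in each
$\mu_i$. In particular, it suffices to consider margins starting at the origin.
Since $\kappa_-\le1\le\kappa_+$, we also have
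\begin{equation}\label{vK}
1/\K<v_i<\K,\qquad \mu_i^2\le\K .
\end{equation}
With \eqref{compact}, this gives the existence of a minimizer. Two-point margins
with $v_1=v_2=1/3$ have $\mu_i^2<1/3$, and $\mu_i^2=1/3$ would give
$\kappa_\pm=1\pm\sqrt{2/3}$. Hence the minimum is less than $5+2\sqrt6<9.9$.

At a minimizer, the rescaled margin $\beta\xi^{(1)}$ minimizes $\mu$ among the
designs in $\Xi_n$ with $v=\beta^2v_1$. Let $v^*(\beta')$ be the value of $v$ at
$\beta'\xi_n^*(\beta')$, the unique minimizer of $F_{\beta'^2}$. By uniqueness
and compactness $v^*$ is continuous, and by \eqref{sigma} its range is
$(0,\infty)$. Choose $\beta'$ with $v^*(\beta')=\beta^2v_1$. Then
$\beta\xi^{(1)}$ also minimizes $F_{\beta'^2}$, so it equals
$\beta'\xi^*_n(\beta')$.

Finally, $F_\lambda=\lambda/\sqrt v+M/\sqrt v$. Adding the optimality
inequalities for two values of $\lambda$ shows that $v^*$ is nondecreasing.
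Moreover, $v^*(\beta_c)=h_c^2\coth h_c\in(2.32,2.34)$, and \eqref{vK} gives
$\beta^2/9.9<v^*(\beta')<9.9\,\beta^2$. Thus $\beta'<\beta_c$ if
$\beta\le0.48$, and $\beta'>\beta_c$ if $\beta\ge4.9$. Theorem \ref{main} now
gives the number of points. The second margin is treated in the same way.
\proofend

\begin{thebibliography}{99}

\bibitem[Baran(2017)]{baran} Baran, S. (2017) K-optimal designs for parameters
of shifted Ornstein-Uhlenbeck processes and sheets. {\em J. Statist. Plann.
Inference\/} {\bf 186}, 28--41. Numbering as in arXiv:1604.05489.

\bibitem[Barrow {\em et al.}(1978)]{bcsw} Barrow, D. L., Chui, C. K., Smith,
P. W. and Ward, J. D. (1978) Unicity of best mean approximation by second order
splines with variable knots. {\em Math. Comp.\/} {\bf 32}, 1131--1143.

\bibitem[Dette {\em et al.}(2017)]{dkz} Dette, H., Konstantinou, M. and
Zhigljavsky, A. (2017) A new approach to optimal designs for correlated
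observations. {\em Ann. Statist.\/} {\bf 45}, 1579--1608.

\bibitem[Dette {\em et al.}(2008)]{dkp} Dette, H., Kunert, J. and Pepelyshev, A.
(2008) Exact optimal designs for weighted least squares analysis with correlated
errors. {\em Statist. Sinica\/} {\bf 18}, 135--154.

\bibitem[Dette {\em et al.}(2016)]{dpz} Dette, H., Pepelyshev, A. and
Zhigljavsky, A. (2016) Optimal designs in regression with correlated errors.
{\em Ann. Statist.\/} {\bf 44}, 113--152.

\bibitem[Eubank {\em et al.}(1981)]{ess} Eubank, R. L., Smith, P. L. and Smith,
P. W. (1981) Uniqueness and eventual uniqueness of optimal designs in some time
series models. {\em Ann. Statist.\/} {\bf 9}, 486--493.

\bibitem[Jiang {\em et al.}(2022)]{jcz} Jiang, H., Chen, J. and Zhang, C. (2022)
Constructing K-optimal designs for different Scheff\'e models.
arXiv:2210.07922.

\bibitem[Kise\v l\'ak and Stehl\'{\i}k(2008)]{ks} Kise\v l\'ak, J. and
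Stehl\'{\i}k, M. (2008) Equidistant and D-optimal designs for parameters of
Ornstein-Uhlenbeck process. {\em Statist. Probab. Lett.\/} {\bf 78},
1388--1396.

\bibitem[Mar\'echal {\em et al.}(2015)]{myz} Mar\'echal, P., Ye, J. J. and Zhou,
J. (2015) K-optimal design via semidefinite programming and entropy
optimization. {\em Math. Oper. Res.\/} {\bf 40}, 495--512.

\bibitem[Rempel and Zhou(2014)]{rz} Rempel, M. F. and Zhou, J. (2014) On exact
K-optimal designs minimizing the condition number. {\em Comm. Statist. Theory
Methods\/} {\bf 43}, 1114--1131.

\bibitem[Sacks and Ylvisaker(1966)]{sy} Sacks, J. and Ylvisaker, D. (1966)
Designs for regression problems with correlated errors. {\em Ann. Math.
Statist.\/} {\bf 37}, 66--89.

\bibitem[Ye and Zhou(2013)]{yz} Ye, J. J. and Zhou, J. (2013) Minimizing the
condition number to construct design points for polynomial regression models.
{\em SIAM J. Optim.\/} {\bf 23}, 666--686.

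\bibitem[Yue {\em et al.}(2023)]{yzdz} Yue, Z., Zhang, X., van den Driessche, P.
and Zhou, J. (2023) Constructing K-optimal designs for regression models.
{\em Statist. Papers\/} {\bf 64}, 205--226.

\end{thebibliography}
\end{document}
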